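# Optimal Dyadic Decision Trees When Smoothness Is Measured by the Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothness classes for which optimal dyadic decision trees (ODT) were originally analyzed are defined through the distribution $P$ of the inputs. A statistician who does not know $P$ therefore does not know the class either. We ask how much this costs. We show that, for every $P$, the risk of ODT is within a factor $\log n$ of the minimax risk of a competitor who is given both $P$ and the class. This factor is exact for ODT, and no method ignorant of $P$ can replace it by a smaller power of $\log n$ on all the classes. We also find the worst-case rate for all integrability exponents, and the exact limit up to which ODT matches the competitor's polynomial rates without a logarithm.

## 1 Introduction

This work studies the ODT estimator of Blanchard, Schäfer, Rozenholc and Müller [6], which minimizes a penalized empirical loss exactly over all dyadic trees. Its convergence rate was established on anisotropic classes $H(P,p,q,c,\overline\alpha)$ with an unusual feature. Smoothness is measured by comparing $f(X)$ with $f(X')$, where both $X$ and its neighbor $X'$ are drawn from the design distribution $P$. The exponents $p$ and $q$ govern the two averages. Each design thus has its own class and its own minimax risk. Our question is whether ODT, which sees only the sample, can compete with a procedure built for that particular design.

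The result of [6] concerns the worst design. It gives the rate $n^{-2\rho/(1+2\rho)}$, where $\rho^{-1}=\sum_i\alpha_i^{-1}$, in two cases: $p\ge2$ and $q=\infty$ with $P$ arbitrary, or $p,q\ge2$ with a density bounded above and below. Donoho [8] had reached a wider range of exponents for a regular grid, and the restrictions are presented in [6] as the cost of a general design. Later anisotropic results for trees [1, 15] measure smoothness with respect to Lebesgue measure. Arbitrary designs are allowed in [5], but there the classes are defined by the approximation property itself.

Two other lines of work are close to ours. In [2, 10], a pointwise Hölder constant is averaged under the unknown $P$. This gives a subclass of the case $p=1$, $q=\infty$, and the sharpest bounds are worst-case rates for absolute loss, up to logarithms. Design-specific rates are studied in [9, 11, 16], for classes that do not depend on $P$. When the class does depend on $P$, knowing $P$ can be a decisive advantage, as it is for the density-sensitive classes of [3].

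For the classes of [6], we prove that the advantage is at most logarithmic, with no assumption on $P$, and that it can be unbounded. We also show that the restriction on $q$ in [6] can be removed entirely, while the restriction $p\ge2$ is necessary for that rate.

The main tool describes the classes through local oscillations. Such comparisons are standard for doubling measures (see e.g. [4], Lemma 3.11), but we need one for all measures. We borrow the separation of doubling from non-doubling balls from non-homogeneous harmonic analysis [13]. Our lower bounds adapt an idea of [7]: a class is hard if the signs of the local components of its members can be changed freely.

Section 2 gives the setting and the description of the classes. Section 3 states the statistical results, which are discussed in Section 4 and proved in the appendix.

## 2 Estimator and smoothness classes

We observe $n\ge3$ i.i.d. copies of $(X,Y)\in[0,1]^d\times\{0,1\}$. The law of $X$ is $P$ and the target is $f(x)=E[Y\mid X=x]$. All norms $\|\cdot\|_p$ refer to $P$.

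### 2.1 The ODT estimator

A dyadic partition $\mathcal B$ is obtained by recursively halving cells along freely chosen coordinates, with at most $k_{max}$ cuts per coordinate on each branch. Let $\widehat f_{\mathcal B}$ be the average label on each cell, with any value in $[0,1]$ on empty cells. With square loss, ODT is $\widehat f=\widehat f_{\widehat{\mathcal B}}$, where $\widehat{\mathcal B}$ minimizes

$$2\sum_{i=1}^n\big(Y_i-\widehat f_{\mathcal B}(X_i)\big)^2+\kappa|\mathcal B| .$$

Put $e(A)=\inf_{\xi\in\mathbb R}\int_A(f-\xi)^2dP$. We use the oracle inequality of [6], Section 3.1, case (2a). If $\kappa$ exceeds a constant depending only on $d$, then for all $P$, $f$ and $k_{max}$,

$$E\|\widehat f-f\|_2^2\le C_\kappa\inf_{\mathcal B}\Big(\sum_{b\in\mathcal B}e(b)+\frac{|\mathcal B|}{n}\Big).\tag{1}$$

We fix such a $\kappa$.

### 2.2 Classes and risks

Fix $p,q\in(0,\infty]$, $c>0$ and $\overline\alpha\in(0,1]^d$. For $\delta\in(0,\infty)^d$, let $T_\delta v(x)$ be the $P$-average of $v$ over the box $\{y:|y_i-x_i|\le\delta_i\ \forall i\}$. Define

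$$g_\delta(x)=\big(T_\delta(|u-u(x)|^q)(x)\big)^{1/q},\qquad H_{p,q}(u,\delta)=\|g_\delta\|_p,\qquad [u]=\sup_\delta\frac{H_{p,q}(u,\delta)}{\sum_i\delta_i^{\alpha_i}},$$

with essential suprema for infinite exponents. The class of [6], written $H(P)$ here, consists of the functions $f:[0,1]^d\to[0,1]$ with $[f]\le c$. We compare

$$R_n(P)=\sup_{f\in H(P)}E\|\widehat f-f\|_2^2\qquad\text{and}\qquad R^*_n(P)=\inf_{\widetilde f}\sup_{f\in H(P)}E\|\widetilde f-f\|_2^2 ,$$

where $\widetilde f$ may depend on $P$ and on all parameters of the class.

Write $\beta=\min(p,2)$, $\alpha_+=\max_i\alpha_i$ and $k_n=\lceil\beta^{-1}\log_2n\rceil$. We assume that $k_{max}\ge\lceil k_n/\min_i\alpha_i\rceil$. The choice $k_{max}=\lceil\log^2n\rceil$ satisfies this for every class once $n$ is large, and the algorithm of [6] then runs in time $n(\log n)^{O(d)}$.

Constants hidden in $\lesssim$ and $\asymp$ may depend on $d,p,q,c,\overline\alpha,\kappa$. They never depend on $P$, $f$ or the sample size.

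### 2.3 A description of the classes valid for every design

Let $B(z,r)$ be the closed ball for the metric $D(x,y)=\max_i|x_i-y_i|^{\alpha_i}$ on $\mathbb R^d$. Its volume is $v_r=2^dr^{1/\rho}$. For a ball $B$, we write $\lambda B$ for the concentric ball with $\lambda$ times the radius. For $p<\infty$, set $t=\max(p,q)$ and

$$N(u;A)=P(A)^{1-p/t}\|u\mathbb I_A\|_t^p,\qquad w(u;A)=\inf_{\xi\in\mathbb R}N(u-\xi;A),$$

$$\Omega(u,r)^p=\frac1{v_r}\int_{\mathbb R^d}w(u;B(z,r))\,dz .$$

Both $N$ and $w$ increase with $A$, and $\int_A|u|^pdP\le N(u;A)$ by Hölder's inequality. By Fubini's theorem, every finite measure $\nu$ satisfies

$$\frac1{v_r}\int\nu(B(z,r))\,dz=\nu(\mathbb R^d).\tag{2}$$

**Proposition 1.** *Let $p<\infty$. For every $P$ and every bounded measurable $u$,*
$$[u]\asymp\sup_{r>0}\Omega(u,r)/r .$$

In particular, all exponents $q\le p$ define the same class, up to the value of $c$.

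*Proof.* We first recall Stone's bound [12]: $\int T_\delta v\,dP\le2^d\int v\,dP$ for $v\ge0$. To see it, split the box centered at $y$ into its $2^d$ orthants. The box centered at any $x$ in one orthant contains that orthant, so each orthant contributes at most $1$ to the weight of $v(y)$. One consequence is

$$H_{p,p}(u,\delta)\lesssim\|u\|_p.\tag{3}$$

Given $\delta$, let $s=\max_i\delta_i^{\alpha_i}$, $B=B(z,s)$ and $v=|u-\xi|\mathbb I_{2B}$. On $B$ we have $g_\delta\lesssim v+(T_\delta v^t)^{1/t}$, so $\|g_\delta\mathbb I_B\|_t\lesssim\|v\|_t$. This last bound is immediate if $t=\infty$. Hence $\int_Bg_\delta^p\,dP\lesssim w(u;2B)$. Integrating over $z$ gives $H_{p,q}(u,\delta)\lesssim\Omega(u,2s)$, which is one direction.

For the other, write $g_r$ for $g_\delta$ with $\delta_i=r^{1/\alpha_i}$, so that $\|g_r\|_p\le dr[u]$. We claim that for every $\varepsilon>0$ and every ball $B$ of radius $r$,

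$$w(u;B)\le C_\varepsilon\int_B(g_{2r}^p+g_{4r}^p)\,dP+\varepsilon\,w(u;5B).\tag{4}$$

Assume $P(B)>0$ and let $K$ be large.

*Case $P(3B)\le KP(B)$.* For $x\in B$ we have $B\subset B(x,2r)\subset3B$. The $q$-th power mean of $|u-u(x)|$ over $B$ is therefore at most $K^{1/q}g_{2r}(x)$. If $q\ge p$, take $\xi=u(x)$ and average over $x\in B$. If $q<p$, let $\xi$ be a median of $u$ on $B$. Then $|u-u(x)|\ge|\xi-u(x)|$ on at least half the mass of $B$, so $|u(x)-\xi|\le(2K)^{1/q}g_{2r}(x)$. Either way (4) follows.

*Case $P(3B)>KP(B)$.* If $q>p$, the definition gives $w(u;B)\le K^{p/q-1}w(u;5B)$. If $q\le p$, use $3B\subset B(x,4r)\subset5B$ for $x\in B$. Averaging over $B(x,4r)$ and applying Jensen's inequality gives, for every $\xi$,

$$|u(x)-\xi|^p\lesssim g_{4r}(x)^p+\frac1{KP(B)}\int_{5B}|u-\xi|^p\,dP ,$$

with a constant independent of $K$. Integrate over $B$. Choosing $K$ large proves (4).

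Now integrate (4) over the center of $B$, with $\varepsilon=\frac12 5^{-p-1/\rho}$. The function $F(r)=\Omega(u,r)^p/r^p$ satisfies $F(r)\le C[u]^p+\frac12F(5r)$. Since $F(r)\le\|u\|_\infty^p/r^p$, iteration yields $F(r)\le2C[u]^p$. □

We will use the following consequence. If $f\in H(P)$ and the balls $B(z_j,r)$ have bounded overlap, then

$$\sum_jw(f;B(z_j,4r))\lesssim\Omega(f,5r)^p\lesssim r^p,\tag{5}$$

because $B(z_j,4r)\subset B(z,5r)$ for all $z\in B(z_j,r)$.

## 3 Statistical guarantees

### 3.1 Comparison with an informed competitor

**Theorem 1.** *Let $p<\infty$ and $q\in(0,\infty]$. For every design $P$,*
$$R_n(P)\lesssim(\log n)\,R_n^*(P).$$
*If $\alpha_+<1$, then also*
$$R_n(P)\lesssim R^*_{\lceil n/\log n\rceil}(P).$$

**Comments.** The design may be discrete or fractal, lie on a union of manifolds, or have a density that vanishes arbitrarily fast. The same estimator serves for all of them. Since the competitor knows $P$, the theorem also bounds what any amount of unlabeled data can contribute. For $\alpha_+<1$, it is worth at most a factor $\log n$ in the number of labels, up to a constant in the risk.

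### 3.2 Worst-case rates

**Theorem 2.** *For all $p,q\in(0,\infty]$,*
$$\sup_PR_n(P)\asymp\sup_PR_n^*(P)\asymp n^{-\beta\rho/(1+\beta\rho)},\qquad\beta=\min(p,2).$$

**Comments.** For $p\ge2$, this extends Theorem 1 of [6] to every $q>0$ with no condition on $P$. For $p<2$ the rate is strictly slower, even when $P$ is known, so Donoho's wider range cannot be reached for general designs. Taking $p=1$ and $\alpha_i=\alpha$ gives the square-loss bound $n^{-\alpha/(\alpha+d)}$, without logarithms, on the average Hölder class of [10] over the cube.

### 3.3 When the logarithm appears

For $\theta\in(0,1]$, let $\mathcal P(\theta,A)$ be the set of designs such that $R_m^*(P)\le Am^{-\theta}$ for all $m\ge1$. In the next theorem the constants may also depend on $\theta$ and $A$.

**Theorem 3.** *Let $q\le p<\infty$ and $\alpha_+<1$. Put $\theta^*=p\rho/(1+p\rho)$.*

*(i) If $\theta\le\theta^*$, then $R_n(P)\lesssim n^{-\theta}$ for all $P\in\mathcal P(\theta,A)$.*

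*(ii) If $\theta>\theta^*$ and $A$ is large enough, then*
$$\sup_{P\in\mathcal P(\theta,A)}R_n(P)\asymp(\log n/n)^\theta .$$

*The lower bound in (ii) holds for all $q$ and $\overline\alpha$.*

**Comments.** For $p>2$, the threshold $\theta^*$ exceeds the worst-case exponent. ODT then exploits favorable designs with no loss over a whole interval of rates. Taking $\theta=1$ in (ii) shows that the factor $\log n$ in Theorem 1 is exact for every class.

### 3.4 A lower bound for all methods

**Theorem 4.** *Let $q\le p<2$. For every estimator $\widetilde f$ that depends on the sample and on $(p,q,c,\overline\alpha)$, but not on $P$, there is a design $P$ such that*
$$\sup_{f\in H(P)}E\|\widetilde f-f\|_2^2\gtrsim(\log n)^{1-p/2}\,R_n^*(P).$$

**Comments.** As $p$ can be arbitrarily small, no method satisfies the first bound of Theorem 1 on all classes with $(\log n)^a$, $a<1$. The reason is that the class permits a large spike only at a point of unusually small mass. The competitor knows where this point is, whereas the sample does not reveal it.

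## 4 Discussion

Defining smoothness through the unknown design gives a statistician who knows the design an advantage that is real but at most logarithmic. The unmodified ODT estimator attains this logarithmic guarantee, and it attains the exact worst-case rate for all $p$ and $q$.

Some questions remain open. For a fixed class, we have not determined the best ratio achievable without knowing $P$. It lies between $(\log n)^{1-p/2}$ and $\log n$ when $q\le p<2$, and it may be bounded when $p\ge2$. The designs in our lower bounds depend on $n$, and those of Theorem 4 have $R_n^*(P)\asymp1/n$. We do not know whether that gap persists at slower rates. Finally, we treated only square loss, and we did not track the dependence of the constants on $d$.

## References

[1] N. Akakpo. Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. *Mathematical Methods of Statistics*, 21:1–28, 2012.

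[2] Y. Ashlagi, L.-A. Gottlieb, and A. Kontorovich. Functions with average smoothness: structure, algorithms, and learning. In *Conference on Learning Theory*, 2021.

[3] M. Azizyan, A. Singh, and L. Wasserman. Adaptive semisupervised inference. arXiv:1111.6410, 2011.

[4] F. Baudoin, A. Pinamonti, and M. Yang. Macroscopic Poincaré inequalities and weak-type characterizations of $p$-energy forms. arXiv:2610.29789, 2026.

[5] P. Binev, A. Cohen, W. Dahmen, R. DeVore, and V. Temlyakov. Universal algorithms for learning theory, part I: piecewise constant functions. *Journal of Machine Learning Research*, 6:1297–1321, 2005.

[6] G. Blanchard, C. Schäfer, Y. Rozenholc, and K.-R. Müller. Optimal dyadic decision trees. *Machine Learning*, 66:209–241, 2007.

[7] D. Donoho. Unconditional bases are optimal bases for data compression and for statistical estimation. *Applied and Computational Harmonic Analysis*, 1:100–115, 1993.

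[8] D. Donoho. CART and best-ortho-basis: a connection. *Annals of Statistics*, 25:1870–1911, 1997.

[9] S. Gaïffas. On pointwise adaptive curve estimation with a degenerate random design. arXiv:math/0503715, 2005.

[10] S. Hanneke, A. Kontorovich, and G. Kornowski. Near-optimal learning with average Hölder smoothness. arXiv:2302.06005, 2023.

[11] J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003, 2022.

[12] C. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5:595–620, 1977.

[13] X. Tolsa. BMO, $H^1$, and Calderón–Zygmund operators for non doubling measures. *Mathematische Annalen*, 319:89–149, 2001.

[14] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] Z. Xu, S. Ghosh, and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

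[16] P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.

## A Proofs of the theorems

Let $r_k=2^{-k}$. Let $\mathcal Q_k$ be the partition of level $k$, obtained by cutting coordinate $i$ exactly $\lceil k/\alpha_i\rceil$ times. These partitions are nested, each cell has a bounded number of children, and $|\mathcal Q_k|\lesssim2^{k/\rho}$. A cell $Q\in\mathcal Q_k$ with center $z_Q$ lies in $B(z_Q,r_k)$. For $\lambda\ge1$, a ball of radius $\lambda r_k$ meets $\lesssim\lambda^{1/\rho}$ cells of $\mathcal Q_k$.

For $p<\infty$ and $f\in H(P)$, inequality (5) gives

$$\sum_{Q\in\mathcal Q_k}w(f;Q)\lesssim r_k^p,\qquad\sum_{Q\in\mathcal Q_k}e(Q)\lesssim r_k^\beta.\tag{6}$$

The second bound follows from the first because $\|u\|_2^2\le\|u\|_p^\beta$ when $|u|\le1$.

To a ball $B=B(z,r)$ we attach the cutoff $\varphi_B(x)=\min\big(1,(2-D(x,z)/r)_+\big)$. It equals $1$ on $B$ and vanishes outside $2B$. Since $v\mapsto v^{\alpha_i}$ is 1-Lipschitz on $[1,\infty)$,

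$$|\varphi_B(x)-\varphi_B(y)|\le(s/r)^{1/\alpha_+}\qquad\text{whenever }D(x,y)\le s\le r.\tag{7}$$

We will also use a standard fact. On a fixed partition, the histogram estimator based on $m$ observations has risk $\lesssim\sum_b\big(e(b)+\min(P(b),1/m)\big)$.

**Lemma 1.** *Let $u_1,\dots,u_M$ have disjoint supports, with $|u_j|\le1$ and $[\sum_j\sigma_ju_j]\le\Lambda$ for all $\sigma\in[-1,1]^M$. Then for all $m\ge1$,*
$$\sum_j\min(\|u_j\|_2^2,1/m)\le C_\Lambda R_m^*(P).$$

*Proof.* Scale each $u_j$ down so that its squared norm equals the minimum on the left. For a small constant $a\le1/8$, the functions $\frac12+a\sum_j\sigma_ju_j$, $\sigma\in\{\pm1\}^M$, belong to $H(P)$. Flipping one sign changes the law of the sample by at most $20a^2<1/2$ in Kullback–Leibler divergence, hence by at most $1/2$ in total variation. The two-point bound on the support of $u_j$ gives an average risk of at least $a^2\|u_j\|_2^2/4$ there. Summing over $j$, as in Assouad's lemma [14], concludes. □

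Taking $u_1=1$ shows that $R_m^*(P)\gtrsim1/m$. The next lemma cuts the functions $u_j$ out of the target itself, which avoids any regularity assumption on $P$.

**Lemma 2.** *Let $p<\infty$ and $f\in H(P)$. Let $B_1,\dots,B_M$ be balls whose radii are powers of two, with the $4B_j$ disjoint. Assume that the radii are all equal or that $\alpha_+<1$. Then for all $m\ge1$,*
$$\sum_j\min(e(B_j),1/m)\lesssim R_m^*(P).$$

*Proof.* Let $\varrho_j$ be the radius of $B_j$, and let $\xi_j\in[0,1]$ attain $w(f;4B_j)$. Put $u_j=\varphi_{B_j}(f-\xi_j)$, so that $\|u_j\|_2^2\ge e(B_j)$. By Lemma 1 and Proposition 1, it suffices to prove $\Omega(h,s)\lesssim s$ for $h=\sum_j\sigma_ju_j$ with $|\sigma_j|\le1$. Fix $B=B(z,s)$.

Suppose first that $B$ meets some $2B_j$ with $\varrho_j\ge s$. Then $B\subset4B_j$ and $h=\sigma_ju_j$ on $B$. Writing $\varphi=\varphi_{B_j}$, we have for any $\xi$

$$u_j-\varphi(z)(\xi-\xi_j)=\varphi(z)(f-\xi)+(\varphi-\varphi(z))(f-\xi_j).$$

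By (7), it follows that

$$w(h;B)\lesssim w(f;B)+(s/\varrho_j)^{p/\alpha_+}N(f-\xi_j;B).$$

Otherwise, every $2B_j$ that meets $B$ has $\varrho_j<s$, and so $4B_j\subset7B$. These balls are disjoint and each $\xi_j$ is optimal on $4B_j$. Hence $\|h\mathbb I_B\|_t\le\|(f-\xi)\mathbb I_{7B}\|_t$ for every $\xi$, which gives $w(h;B)\le w(f;7B)$.

By Hölder's inequality and (2),

$$\frac1{v_s}\int_{\{z:B(z,s)\subset4B_j\}}N(f-\xi_j;B(z,s))\,dz\le N(f-\xi_j;4B_j)=w(f;4B_j).$$

Integrate the two cases over $z$ and apply (5) to each radius separately. This gives

$$\Omega(h,s)^p\lesssim\Omega(f,7s)^p+\sum_{\varrho\ge s}(s/\varrho)^{p/\alpha_+}\varrho^p,$$

where $\varrho$ runs over the distinct radii. The sum has at most one term, or is dominated by a geometric series when $\alpha_+<1$. In both cases the right-hand side is $\lesssim s^p$. □

**Lemma 3.** *Let $P$ be supported on the corner $o=(1,\dots,1)$ and on finitely many points of $[0,1/2]^d$. Suppose these points have total mass $\pi$ and mutual $D$-distances at least $r$. If $|u|\le b$, then $[u]\le4b\max(1,\pi^{1/p}/r)$.*

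*Proof.* Let $s=\max_i\delta_i^{\alpha_i}$. If $s\ge1/2$, use $g_\delta\le2b$. If $s<1/2$, then $g_\delta(o)=0$, so $\|g_\delta\|_p\le2b\pi^{1/p}$. If moreover $s<r$, then $g_\delta$ vanishes on the support of $P$. □

**Proof of Theorem 1.** Fix $f\in H(P)$ and $m\le n$. Call $Q\in\mathcal Q_k$ *active* if $k<k_n$ and $e(B(z_Q,8r_k))>1/m$. Starting from the whole cube, replace active cells by their children until none is left. This gives an admissible dyadic partition $\mathcal B$.

Among the active cells of one level, a fixed fraction have disjoint balls $B(z_Q,32r_k)$. By Lemma 2, there are $\lesssim mR_m^*(P)$ active cells per level. Hence $|\mathcal B|\lesssim k_nmR_m^*(P)$.

By (6), the leaves of level $k_n$ contribute $\lesssim1/n$ to $\sum_be(b)$. Every other leaf satisfies $e(Q)\le e(B(z_Q,r_k))\le1/m$. The leaves of one level split into a bounded number of families with disjoint balls $B(z_Q,4r_k)$. By Lemma 2, each level contributes $\lesssim R_m^*(P)$. Taking $m=n$ in (1) proves the first claim.

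Now let $\alpha_+<1$. Consider leaves $Q$ and $Q'$ of levels $k\le j<k_n$ such that $B(z_Q,4r_k)$ meets $B(z_{Q'},4r_j)$. The parent $Q''$ of $Q'$ is active, and

$$B(z_{Q''},16r_j)\subset B(z_Q,4r_k+22r_j).$$

If $j\ge k+3$, this ball lies in $B(z_Q,8r_k)$, which would make $Q$ active. So $j\le k+2$, and each enlarged ball meets a bounded number of the others.

The leaves of all levels below $k_n$ therefore split into a bounded number of families covered by Lemma 2. Together they contribute $\lesssim R_m^*(P)$. By (1),

$$E\|\widehat f-f\|_2^2\lesssim(1+k_nm/n)\,R_m^*(P),$$

and we take $m=\lceil n/\log n\rceil$. □

**Proof of Theorem 2.** Put $r=n^{-\rho/(1+\beta\rho)}$, so that $r^{\beta+1/\rho}=1/n$. For the upper bound we may assume $p<\infty$, since the classes decrease with $p$. Apply (1) and (6) to $\mathcal Q_k$ with $k=\lfloor\log_2(1/r)\rfloor\le k_n$. The risk is $\lesssim r^\beta+r^{-1/\rho}/n=2r^\beta$.

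For the lower bound we may assume $n$ large. Take $M=\lfloor2^{-d}r^{-1/\rho}\rfloor$ grid points $x_j\in[0,1/2]^d$ at mutual distances at least $r$. Give each of them mass $\pi/M$, and put the rest at $o$. Choose $(\pi,b)=(r^p/2,1)$ if $p<2$, and $(\pi,b)=(1/2,r)$ otherwise. The functions $u_j=b\mathbb I_{\{x_j\}}$ satisfy $\|u_j\|_2^2=r^\beta/(2M)\ge1/n$. Lemmas 3 and 1 give $R_n^*(P)\gtrsim M/n\asymp r^\beta$. □

**Proof of Theorem 3 (i).** For $p\le2$ this follows from Theorem 2, so let $p>2$. Fix $f\in H(P)$. For $Q\in\mathcal Q_k$, define

$$b(Q)^p=\sum_{j\ge k}\sum_{Q'\in\mathcal Q_j}\frac{2^{(j-k)p/2}\,w(f;Q')}{(1+2^kD(z_Q,z_{Q'}))^{1+1/\rho}},\qquad W(Q)=P(Q)^{1-2/p}\,b(Q)^2 .$$

These quantities have three properties.

(a) $e(Q)\le W(Q)$, by Hölder's inequality.

(b) $\sum_{Q\in\mathcal Q_k}b(Q)^p\lesssim r_k^p$. Indeed, for fixed $Q'$ the reciprocals of the denominators have a bounded sum over $Q$, and then (6) applies.

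(c) If $Q'\in\mathcal Q_j$ with $j\ge k$ and $D(z_Q,z_{Q'})\le6r_k$, then $b(Q)\gtrsim2^{(j-k)/2}b(Q')$. This follows term by term from $1+2^kD(z_Q,z)\le7(1+2^jD(z_{Q'},z))$.

Let $S(x)$ be the number of cells, of any level, with $W(Q)>1/x$. By (b), it is finite, and it vanishes for $x$ below a positive constant. Refine the cells with $e(Q)>1/n$, stopping at level $k_n$. Then (1), (6) and (a) bound the risk by a constant times $(1+S(n))/n$.

It remains to prove $S(x)\lesssim x^{1-\theta}$. Fix a large $K$ and divide the cells counted by $S(x)$ into three types.

*Cells with $P(Q)<b(Q)^p$.* These have $b(Q)^p\ge W(Q)>1/x$. By (b), their number is

$$\lesssim\sum_k\min(2^{k/\rho},x2^{-kp})\lesssim x^{1/(1+p\rho)}\lesssim x^{1-\theta}.$$

This is where we use $\theta\le\theta^*$.

*Cells with $P(B(z_Q,5r_k))>KP(Q)$.* Some $Q'\in\mathcal Q_k$ meeting this ball has $P(Q')\gtrsim KP(Q)$. Property (c), with the two cells exchanged, gives $W(Q')\gtrsim K^{1-2/p}W(Q)$. Each $Q'$ arises from a bounded number of cells $Q$. So there are at most $C_0S(\eta x)$ such cells, where $\eta=C_0K^{2/p-1}$ and $C_0$ does not depend on $K$.

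*The remaining cells.* Here constants may depend on $K$. These cells have $W(Q)\le P(Q)\le1$. Group them by the integer $l\ge1$ such that $2^{-l}<W(Q)\le2^{1-l}$.

Let $Q$ and $Q'$ be in one group, with levels $k\le j$, and suppose that $B(z_Q,2r_k)$ meets $B(z_{Q'},2r_j)$. Then $Q'\subset B(z_Q,5r_k)$, so $P(Q')\le KP(Q)$. By (c), $W(Q)\gtrsim2^{j-k}W(Q')$, and so $j-k$ is bounded. Hence a fixed fraction of the group has disjoint balls $B(z_Q,2r_k)$. For these cells put

$$u_Q=a_Q\varphi_{B(z_Q,r_k)},\qquad a_Q=b(Q)P(Q)^{-1/p}\le1 .$$

Then $\|u_Q\|_2^2\ge W(Q)>2^{-l}$.

Let $h_k$ be the part of $h=\sum\sigma_Qu_Q$ coming from level $k$. By (b), the selected cells of that level satisfy $\sum a_Q^pP(B(z_Q,5r_k))\lesssim r_k^p$. With $s=\max_i\delta_i^{\alpha_i}$, we use (3) when $r_k\le s$ and (7) when $r_k>s$ to get

$$H_{p,p}(h_k,\delta)\lesssim r_k\min\big(1,(s/r_k)^{1/\alpha_+}\big).$$

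Since $\alpha_+<1$, summing over $k$ gives $[h]\lesssim1$. Lemma 1 with $m=2^l$ now bounds the size of the group by a constant times $2^lR^*_{2^l}(P)\lesssim2^{l(1-\theta)}$. Only groups with $2^l<2x$ are counted.

Altogether, $S(x)\le C_Kx^{1-\theta}+C_0S(\eta x)$. Choose $K$ so that $\eta<1$ and $C_0\eta^{1-\theta}\le1/2$. Iterating gives $S(x)\le2C_Kx^{1-\theta}$. □

**Proof of Theorem 3 (ii).** The upper bound follows from Theorem 1. For the lower bound, fix a small $\varepsilon>0$, take $n$ large, and put

$$\mu=\frac{\varepsilon\log n}{n},\qquad M=\lceil\mu^{\theta-1}\rceil,\qquad\pi=M\mu,\qquad k=\Big\lceil\frac\theta p\log_2\frac1\mu\Big\rceil .$$

Then $\pi\asymp\mu^\theta\asymp r_k^p$. The cells of $\mathcal Q_k$ have depth $\ell=\sum_i\lceil k/\alpha_i\rceil\sim\frac\theta{p\rho}\log_2n$, while $\log_2M=(1-\theta+o(1))\log_2n$. Set $\ell'=\lceil(\ell+\log_2M)/2\rceil$. Since $\theta>\theta^*$, both $\ell-\ell'$ and $\ell'-\log_2M$ are at least $c_1\log n$, with $c_1>0$ independent of $\varepsilon$.

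*The design.* Call a dyadic cell *coarse* if it is a union of cells of $\mathcal Q_k$. There are at most $n^{C_1}$ coarse cells. Draw $Q_1,\dots,Q_M$ independently and uniformly among the cells of $\mathcal Q_k$ inside $[0,1/2)^d$. A given coarse cell of depth $\ell'$ contains at least $J$ of them with probability at most $(M2^{d-\ell'})^J$. For a constant $J$ independent of $\varepsilon$, we can therefore fix a draw in which this happens for no such cell.

Halve each $Q_j$ in every direction, and put mass $2^{-d}\mu$ at the center of each of the $2^d$ pieces. Masses add if a cell is repeated. Put the remaining mass at $o$. Estimating atom by atom gives, for every $m$,

$$R_m^*(P)\lesssim\min(\pi,M/m)+1/m\le M\mu^{1-\theta}m^{-\theta}+1/m\lesssim m^{-\theta}.$$

Thus $P\in\mathcal P(\theta,A)$ for $A$ large.

*The target.* Let $u=\pm1$ follow the checkerboard pattern on the atoms of each $Q_j$, and let $u(o)=0$. The atoms are at mutual distances at least $r_k/4$. By Lemma 3, $f=\frac12+au$ belongs to $H(P)$ for a small constant $a$.

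Call a leaf of ODT *fine* if it contains an atom other than $o$ and has been cut more than $\lceil k/\alpha_i\rceil$ times in every direction $i$. In any other leaf the two signs have equal mass, by reflection within each $Q_j$ along a direction with fewer cuts. So, if there is no fine leaf, then $\|\widehat f-f\|_2^2\ge a^2\pi$.

*Fine leaves are unlikely.* Follow the branch leading to a fine leaf. For a node $b$ on it, let $b^+$ be the smallest coarse cell containing $b$. The depth of $b^+$ grows from $0$ to $\ell$ in steps of at most one. So some node $b$ has $b^+$ of depth $\ell'$, and has at least $\ell-\ell'$ cuts below it.

Let $Z$ be the number of observations in $b^+$. Turning $b$ into a leaf increases the loss term of the criterion by at most $Z/2$. Optimality therefore forces $Z\ge c_2\log n$, with $c_2=2\kappa c_1$.

The cell $b^+$ meets $[0,1/2)^d$ and is not the whole cube. It therefore excludes $o$, and $P(b^+)\le J\mu$. By the binomial tail bound and a union bound, a fine leaf exists with probability at most

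$$n^{C_1}(\mathrm eJ\varepsilon/c_2)^{c_2\log n}.$$

This is below $1/2$ for small $\varepsilon$. Hence $R_n(P)\ge a^2\pi/2\gtrsim(\log n/n)^\theta$. □

**Proof of Theorem 4.** We may assume $n$ large. Choose $G\ge4$ with $G^{1-2/p}4^{\alpha_1}\le1/4$, and put

$$J=\Big\lfloor\frac{\log n}{2\log G}\Big\rfloor,\qquad M=2^{J-1},\qquad L=\frac{\log M}8,\qquad\tau=L^{1-p/2},\qquad\Delta=(\tau/n)^{1/(\alpha_1p)} .$$

The points $x_i=(i\Delta,0,\dots,0)$, $0\le i<2^J$, lie in the cube, because $2^J\le n^{1/4}$ and $\Delta\le(\tau/n)^{1/2}$.

For $i\ge1$, let $2^{\nu(i)}$ be the largest power of two dividing $i$. Let $P_0$ give mass $LG^{\nu(i)}/n$ to $x_i$. These masses sum to $O(L/\sqrt n)$, and the rest goes to $x_0$. For each of the $M$ odd indices $j$, obtain $P_j$ by lowering the mass of $x_j$ to $\tau/n$ and moving the difference to $x_0$.

*With $P_j$ known, the risk is $\lesssim1/n$.* Let $f\in H(P_j)$. For $i\ge1$, put $\gamma_i=f(x_i)-f(x_{i-2^{\nu(i)}})$ and $I_i=\{x_l:i\le l<i+2^{\nu(i)}\}$. Removing binary digits one at a time shows that, on the support,

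$$f=f(x_0)+\sum_{i\ge1}\gamma_i\mathbb I_{I_i}.$$

Fix $\nu$. The sets $I_i$ with $\nu(i)=\nu$ are disjoint, and each has mass at most $2LG^\nu/n$. The two points defining $\gamma_i$ are at distance $(2^\nu\Delta)^{\alpha_1}$, and $x_i$ is the lighter one. Applying (5) at this radius gives

$$\frac{LG^\nu}n\sum_{\nu(i)=\nu,\ i\ne j}|\gamma_i|^p\lesssim2^{\nu\alpha_1p}\,\frac\tau n .$$

Since $p<2$, we have $\sum\gamma_i^2\le(\sum|\gamma_i|^p)^{2/p}$. Also $(\tau/L)^{2/p}=1/L$. Therefore

$$\Big\|\sum_{\nu(i)=\nu,\ i\ne j}\gamma_i\mathbb I_{I_i}\Big\|_2^2\lesssim\frac{(G^{1-2/p}4^{\alpha_1})^\nu}n\le\frac{4^{-\nu}}n .$$

Summing the norms over $\nu$ shows that $f$ is within $O(n^{-1/2})$ of $f(x_0)+\gamma_j\mathbb I_{\{x_j\}}$ in $L^2(P_j)$. The histogram on $\{x_j\}$ and its complement then gives $R_n^*(P_j)\lesssim1/n$.

*With $j$ unknown, the risk is $\gtrsim\tau/n$.* Under $P_j$, the modulus $H_{p,q}(\mathbb I_{\{x_j\}},\delta)$ vanishes when $\delta_1<\Delta$. By (3) and $q\le p$, it is always $\lesssim(\tau/n)^{1/p}=\Delta^{\alpha_1}$. So $f_j=\frac12+a\mathbb I_{\{x_j\}}$ belongs to $H(P_j)$ for a small constant $a$.

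The $\chi^2$ divergence of one observation under $(P_j,f_j)$ from one under $(P_0,\frac12)$ is at most $L/n+2(L/n)^2$. The Kullback–Leibler divergence between the samples is thus at most $2L=\frac14\log M$. By Fano's inequality [14], any rule for identifying $j$ fails with probability at least $1/2$ for some $j$.

Unless $j$ is the only odd index with $\widetilde f(x_j)>\frac12+\frac a2$, the squared $L^2(P_j)$ error of $\widetilde f$ is at least $a^2\tau/(4n)$. For some $j$, the risk at $(P_j,f_j)$ is therefore at least

$$\frac{a^2\tau}{8n}\gtrsim(\log n)^{1-p/2}R_n^*(P_j).\qquad\square$$
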